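# APPROXIMATIONS OF DYNAMIC PROGRAMS: ENTROPY AND THE LIMIT OF THE A PRIORI BOUND

Claude

*Autonomous unpublished manuscript*

Whitt (1978) bounds the error of an approximate dynamic program in terms of $K_q$, the largest $\ell_1$ distance between the original and approximate transition probabilities on the cells of a partition. We ask how small $K_q$ can be kept as the cells shrink, for finite Borel partitions of a compact metric state space and finitely many actions, all of them retained. If the motion is given by one Borel map with finite entropy $\log\lambda$, the least limiting value of $K_q/2$ is $1-1/b$. Here $b=\lceil\lambda\rceil$ unless $\lambda$ is an integer, in which case $b$ is $\lambda$ or $\lambda+1$. Entropy also gives upper and lower bounds for stochastic decision models that consist of an uncontrolled deterministic component and a component whose transitions are continuous in total variation. When the deterministic motion is controlled, entropy no longer determines the answer. One isometry always has $b\le2$, but two isometries of a compact manifold can force $b$ to be exponential in the dimension. Two isometries of a compact metric space can force $K_q$ to approach its largest possible value.

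**1. Introduction and summary.** Whitt (1978) gives two kinds of error bound for a model obtained by partitioning the state space. The first kind uses the solution of the smaller model. His Theorem 5.2 shows that, for compact continuous models, this bound tends to zero whenever the cells shrink. The second kind, in his §6, can be evaluated before either model is solved. It depends on a reward error $K_r$ and a transition error $K_q$, and no limit theorem accompanies it. The difficulty is that refining a partition brings the states in each cell closer together, but also compares their transition laws on more sets. What is the smallest limit that $K_q$ can have if the partitions are chosen as well as possible?

In §2 we define this limit and show that $K_q$ measures actual errors in return functions. For deterministic models the question becomes one of sparsity: how few cells can the image of each cell meet? In §3 we answer it for one map in terms of entropy, leaving two possibilities only when $\lambda$ is an integer. In §4 we treat stochastic decision models with an uncontrolled deterministic component. In §5 we show that a second action can create an obstruction even when both actions preserve all distances. Extensions are discussed in §6.

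Partitions with small transition error have been studied by Dean, Givan and Leach (1997), Kiefer and Tang (2021) and Michel and Siegle (2024), with emphasis on algorithms and error bounds. The work closest to §3 is in symbolic dynamics. For shifts of finite type, which come with Markov partitions, the number of successors of a cell can be controlled by state splitting; see Marcus (1979), Adler, Coppersmith and Hassner (1983) and Chapter 5 of Lind and Marcus (1995). Lemma 3.3 is their argument. It is also well known that transition matrices of partitions give upper estimates of entropy, cf. Froyland, Junge and Ochs (2001).

For general continuous maps, Downarowicz and Huczek (2013) construct zero-dimensional extensions with no extra entropy. Data-rate theorems such as those of Savkin (2006) track an orbit at a bit rate near the entropy. In these constructions the symbol attached to a state can depend on an auxiliary coordinate or on the memory of a coder. In Whitt's smaller models it must depend on the state alone. The new point in §3 is that this restriction costs no entropy for one map, with no assumption of continuity, invertibility, aperiodicity or finite dimension. We know of no earlier result like that of §5.

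**2. Smaller models and the transition error.** Let $(S,\rho)$ be a compact metric space and $A$ a finite action set. Let $q(\cdot\mid s,a)$ be a Borel transition probability, $r(s,a)$ a Borel reward with values in $[0,1]$, and $c\in(0,1)$ the discount factor. A *partition* is always a finite partition into nonempty Borel sets, called *cells*. Its *mesh* is the largest diameter of a cell. We write $\mathcal P(s)$ for the cell of $\mathcal P$ containing $s$.

A *smaller model* has a partition $\mathcal P$ as its state space, the same actions, rewards $\tilde r(C,a)\in[0,1]$ and probability vectors $\tilde q(\cdot\mid C,a)$ on $\mathcal P$. The map $e$ extends functions and policies from $\mathcal P$ to $S$ by making them constant on cells. Let $K_r=\sup_{s,a}|r(s,a)-\tilde r(\mathcal P(s),a)|$ and

$$K_q=\sup_{s,a}\sum_{D\in\mathcal P}\big|q(D\mid s,a)-\tilde q(D\mid\mathcal P(s),a)\big|.$$

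Equivalently,

$$1-K_q/2=\inf_{s,a}\sum_{D\in\mathcal P}\min\{q(D\mid s,a),\ \tilde q(D\mid\mathcal P(s),a)\}.\tag{2.1}$$

Theorem 6.2(a) of Whitt (1978) compares the discounted return functions of a policy $\tilde\delta$ and its extension in the supremum norm:

$$\|v_{e(\tilde\delta)}-e(\tilde v_{\tilde\delta})\|\le\frac{K_r+c(1-c)^{-1}K_q/2}{1-c(1-K_q/2)}.\tag{2.2}$$

Conversely, a large $K_q$ always produces an actual error.

LEMMA 2.1. *Fix $q$, $\mathcal P$ and $\tilde q$. The supremum of the left side of* (2.2), *over policies and over rewards with $K_r=0$, is at least $c(1+c)^{-2}K_q/2$.*

PROOF. Fix $s$ and $a$, and let $B$ be the set of cells $D$ with $q(D\mid s,a)>\tilde q(D\mid\mathcal P(s),a)$. Put $\tilde v=(1+c)^{-1}(1_B+c/(1-c))$. In both models, give each action in cell $C$ the reward $\tilde v(C)-c\sum_D\tilde q(D\mid C,a)\tilde v(D)$, which lies in $[0,1]$.

The constant policy $a$ has return $\tilde v$ in the smaller model. Let $v$ be its return in the original model, and put $w=v-e(\tilde v)$. Then

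$$(1+c)\|w\|\ge w(s)-c\int w(x)\,q(dx\mid s,a)=\frac c{1+c}\sum_{D\in B}\big[q(D\mid s,a)-\tilde q(D\mid\mathcal P(s),a)\big].$$

The supremum of the last sum over $s$ and $a$ is $K_q/2$. ∎

The quantity to be studied is

$$\kappa=\lim_{\epsilon\downarrow0}\ \inf\{K_q/2:\ \text{smaller models with mesh at most }\epsilon\}.$$

The infimum is nondecreasing as $\epsilon$ decreases, and $0\le\kappa\le1$.

Call the model *deterministic* if $q(\cdot\mid s,a)$ is the unit mass at $T_as$, for Borel maps $T_a$. A cell $D$ is then an *$a$-successor* of $C$ if it meets $T_aC$. The *branching number* $b(\mathcal P)$ is the largest number of $a$-successors of a cell, over all cells and actions. Let

$$b^*=\lim_{\epsilon\downarrow0}\ \min\{b(\mathcal P):\ \operatorname{mesh}\mathcal P\le\epsilon\}\in\{1,2,\dots,\infty\}.$$

LEMMA 2.2. *In a deterministic model, the minimum of $K_q/2$ over $\tilde q$ is $1-1/b(\mathcal P)$. Hence $\kappa=1-1/b^*$.*

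PROOF. By (2.1), $1-K_q/2$ is the least value of $\tilde q(D\mid C,a)$ with $D$ an $a$-successor of $C$. It is maximized by the uniform distribution on the successors. ∎

**3. Deterministic models with one action.** Let $T:S\to S$ be a Borel map. Let $R(n,\epsilon)$ be the least size of a cover of $S$ by sets $B$ such that $B,TB,\dots,T^{n-1}B$ all have diameter at most $\epsilon$. It is finite, because $R(n,\epsilon)\le R(1,\epsilon)^n$. Put

$$\lambda=\lambda(T)=\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}R(n,\epsilon)^{1/n}\in[1,\infty].$$

We call $\log\lambda$ the *entropy* of $T$. For continuous $T$ it is the topological entropy, cf. Bowen (1971).

THEOREM 3.1. *For every Borel map of a compact metric space,*

$$\lambda\le b^*\le\lfloor\lambda\rfloor+1 .$$

*In particular, $\kappa=1$ if and only if $\lambda=\infty$. If $\lambda$ is finite and not an integer, then*

$$\kappa=1-1/\lceil\lambda\rceil .$$

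REMARKS. (1) An isometry has $\lambda=1$, so $b^*\le2$ in every dimension. By comparison, for a translation of the $k$-dimensional torus with all coordinates irrational, every fine uniform grid has branching number $2^k$.

(2) The torus map $(x,y)\mapsto(2x+y,x+y)$ has $\lambda=(3+\sqrt5)/2$, so $\kappa=2/3$.

The main step is the following theorem. Let $M_{\mathcal P}$ be the matrix whose $(C,D)$ entry is 1 if $D$ is a successor of $C$, and 0 otherwise. Let $\operatorname{spr}(\mathcal P)$ be its spectral radius.

THEOREM 3.2. *For every Borel map of a compact metric space,*

$$\lambda=\lim_{\epsilon\downarrow0}\ \inf\{\operatorname{spr}(\mathcal P):\ \operatorname{mesh}\mathcal P\le\epsilon\}.$$

The *$\mathcal P$-word* of length $n$ of a state $s$ is $(\mathcal P(s),\dots,\mathcal P(T^{n-1}s))$. Let $\mathcal P^n$ be the partition of $S$ according to these words. A fixed partition may have too many words, because its boundaries repeatedly separate nearby orbits. The first lemma avoids this by letting the partition vary with time. The second supplies a clock that can be read from the state.

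LEMMA 3.1. *Let $\epsilon>0$ and $\theta>\lambda$. There are a constant $C_1$ and partitions $\mathcal Q_1,\mathcal Q_2,\dots$ of mesh at most $\epsilon$, with a common finite refinement $\mathcal Q$, such that for each $n$ the number $W_n$ of distinct sequences*

$$(\mathcal Q_n(s),\ \mathcal Q_{n-1}(Ts),\ \dots,\ \mathcal Q_1(T^{n-1}s)),\qquad s\in S,$$

*is at most $C_1\theta^n$.*

PROOF. We use balls with a random radius, a standard device, cf. Călinescu, Karloff and Rabani (2005). Cover $S$ by $m$ balls of radius $\epsilon/4$. Choose an integer $J$ so that $\zeta=1+m2^m/J$ satisfies $\lambda\zeta<\theta$. For $1\le u\le J$, let $\mathcal R_u$ be the partition generated by the closed balls with the same centers and radius $\epsilon/4+u\epsilon/(4J)$. It has mesh at most $\epsilon$ and at most $2^m$ cells.

Consider a set of diameter at most $\epsilon'=\epsilon/(8J)$. The ball about any one center cuts this set for at most one value of $u$. The set therefore lies in a single cell of $\mathcal R_u$ for all but at most $m$ values of $u$. On average over $u$, it meets at most $\zeta$ cells.

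Choose the $\mathcal Q_j$ independently and uniformly from $\mathcal R_1,\dots,\mathcal R_J$. Count the sequences separately on each set of a cover attaining $R(n,\epsilon')$. Independence gives $EW_n\le R(n,\epsilon')\zeta^n$. Since $\limsup_n R(n,\epsilon')^{1/n}\le\lambda$, we have $E\sum_n\theta^{-n}W_n<\infty$. Fix an outcome for which the sum is finite, and let $\mathcal Q$ be the common refinement of the $\mathcal R_u$. ∎

LEMMA 3.2. *For each partition $\mathcal Q$ and integer $N\ge2$, there are a Borel set $F$ and a constant $C_2\ge1$ such that*

(a) *successive visits of any orbit to $F$ are at least $N$ steps apart, and*

(b) *for each $n$, the states $s$ with $s,Ts,\dots,T^{n-1}s\notin F$ have at most $C_2$ distinct $\mathcal Q$-words of length $n$.*

PROOF. We adapt the marker construction of Krieger (1982) so that it uses only the forward orbit. Call a word of length $2N$ over the alphabet $\mathcal Q$ *periodic* if it has a period $t$ with $1\le t<N$.

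The last letter of a periodic word is determined by the others. Indeed, if $w$ and $w'$ have periods $t,t'<N$ and agree before the last place, then

$$w_{2N}=w_{2N-t}=w'_{2N-t}=w'_{2N-t-t'}=w_{2N-t-t'}=w_{2N-t'}=w'_{2N-t'}=w'_{2N}.$$

List the nonperiodic words of length $2N$ as $w^1,\dots,w^J$. Given a two-sided sequence $\omega$ of letters, mark positions in $J$ rounds. In round $j$, mark every position at which $w^j$ begins, unless a mark from an earlier round is at distance less than $N$.

Two occurrences of a nonperiodic word are at least $N$ apart, so all marks are at least $N$ apart. Every position at which a nonperiodic word begins is at distance less than $N$ from a mark. The rule commutes with the shift. By induction on the rounds, whether position $i$ is marked depends only on the letters in positions $i-JN,\dots,i+(J+1)N$.

Put $I=JN$. For $s\in S$ let $\omega_i=\mathcal Q(T^is)$ for $i\ge0$. These letters determine the marks at all positions $i\ge I$, however the negative positions are filled. Let $F$ be the set of $s$ for which position $I$ is marked. Then $F$ is Borel, and $T^ts\in F$ exactly when position $I+t$ is marked. This proves (a).

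For a state as in (b), there is no mark in positions $I,\dots,I+n-1$. Hence the word of length $2N$ beginning at $i$ is periodic whenever $I+N\le i\le I+n-1-N$. Each letter $\omega_l$ with $I+3N\le l<n$ ends such a word, and so is determined by the preceding letters. Thus (b) holds with $C_2=|\mathcal Q|^{I+3N}$. ∎

PROOF OF THEOREM 3.2. If $\mathcal P$ has mesh at most $\epsilon$, then $R(n,\epsilon)\le|\mathcal P^n|$, and $|\mathcal P^n|$ is at most the sum of the entries of $M_{\mathcal P}^{n-1}$. Hence the limit in the theorem is at least $\lambda$.

For the reverse inequality, suppose $\lambda<\infty$. Fix $\epsilon>0$ and $\lambda<\theta<\theta_1<\theta_2$, and apply Lemma 3.1. Put

$$\Sigma_j=C_1\sum_{l\ge j}(\theta_1/\theta_2)^l,$$

and choose $N\ge2$ with $\Sigma_N<1$. Take $F$ and $C_2$ from Lemma 3.2. Finally, choose $L\ge1$ with $C_2\theta^L\le\theta_1^L$.

Let $\tau(s)$ be the least $t\in\{1,\dots,L\}$ with $T^{t-1}s\in F$, and let $\tau(s)=L$ if there is none. Let $\mathcal P$ be the partition according to the pair

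$$\big(\tau(s),\ \mathcal Q_{\tau(s)}(s)\big).$$

Its mesh is at most $\epsilon$. To count its words, cut an orbit segment immediately after each visit to $F$. This produces a number of *complete* blocks, each ending in $F$, followed by a possibly empty block that avoids $F$. Every complete block except the first has length at least $N$. There are three cases.

* In a complete block of length $l\le L$, the values of $\tau$ are $l,l-1,\dots,1$. By Lemma 3.1, such blocks have at most $C_1\theta^l\le C_1\theta_1^l$ words.
* In a complete block of length $l>L$, the first $l-L$ states avoid $F$ and have $\tau=L$. Their $\mathcal P$-word is determined by their $\mathcal Q$-word. Such blocks have at most $C_2C_1\theta^L\le C_1\theta_1^l$ words.
* In the final block, all states except possibly the last $L$ have $\tau=L$. For each length there are at most $C_2|\mathcal P|^L$ words.

Summing over the number of blocks and their lengths, we obtain

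$$\sum_{n\ge1}|\mathcal P^n|\,\theta_2^{-n}\le\frac{1+\Sigma_1}{1-\Sigma_N}\cdot\frac{C_2|\mathcal P|^L}{1-\theta_2^{-1}}<\infty .$$

Choose $n$ with $|\mathcal P^n|<\theta_2^n$. The word of a cell of $\mathcal P^n$ and the word of any successor overlap in $n-1$ letters. A path of $jn$ steps in the successor graph of $\mathcal P^n$ is therefore determined by its cells at times $0,n,\dots,jn$. There are at most $|\mathcal P^n|^{j+1}$ such paths, so

$$\operatorname{spr}(\mathcal P^n)\le|\mathcal P^n|^{1/n}<\theta_2 .$$

Since $\mathcal P^n$ has mesh at most $\epsilon$ and $\theta_2>\lambda$ was arbitrary, the proof is complete. ∎

LEMMA 3.3. *If $d$ is an integer and $\operatorname{spr}(\mathcal P)<d$, then $\mathcal P$ has a refinement with branching number at most $d$.*

PROOF. Write $M=M_{\mathcal P}$. The vector $x=\sum_{j\ge0}d^{-j}M^j\mathbf 1$ is positive. It is the unique solution of $x-Mx/d=\mathbf 1$, so it is rational and $Mx\le dx$. After scaling, we have positive integer weights such that

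$$\sum_{D\text{ a successor of }C}x(D)\le d\,x(C)\quad\text{for every cell }C.\tag{3.1}$$

Suppose that $C$ has more than $d$ successors. By the pigeonhole principle for partial sums modulo $d$, some nonempty set $E$ of at most $d$ successors has total weight $dy$ with $y$ an integer. Since $C$ has other successors, $1\le y<x(C)$.

Split $C$ into the part mapped into cells of $E$ and the remaining part. Both parts are nonempty. Give them weights $y$ and $x(C)-y$. The new cells within any old cell have the same total weight as that cell, so (3.1) still holds. The total weight is unchanged and the number of cells has increased. The procedure must therefore stop, and then no cell has more than $d$ successors. ∎

PROOF OF THEOREM 3.1. Since $\operatorname{spr}(\mathcal P)\le b(\mathcal P)$, Theorem 3.2 gives $\lambda\le b^*$. If $\lambda<\infty$, it also gives arbitrarily fine partitions with $\operatorname{spr}(\mathcal P)<\lfloor\lambda\rfloor+1$. Apply Lemmas 3.3 and 2.2. ∎

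The two possibilities at the integers cannot be distinguished by entropy.

THEOREM 3.3. *Let $m\ge1$ be an integer and let $\alpha$ be irrational. The circle map $x\mapsto mx$ and the torus map $(x,y)\mapsto(mx,y+\alpha)$ both have $\lambda=m$. The first has $b^*=m$ and the second has $b^*=m+1$.*

PROOF. The values of $\lambda$ are standard. For the first map, use equal half-open arcs.

For the second, suppose that $\mathcal P$ has mesh less than $1/(4m)$ and $b(\mathcal P)\le m$. Choose $s$ uniformly, and consider the stationary process $\xi_j=\mathcal P(T^js)$. Small distances in $x$ are multiplied by $m$ at each step, so each cell of $\mathcal P^n$ has measure at most $m^{1-n}$. The Shannon entropy rate of the process is thus at least $\log m$.

The conditional entropies $H(\xi_n\mid\xi_0,\dots,\xi_{n-1})$ decrease to this rate, and $H(\xi_1\mid\xi_0)\le\log m$. They are therefore all equal. It follows that $(\xi_j)$ is a Markov chain on the cells of positive measure. Let $P$ be its transition matrix.

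Let $u$ be the indicator of such a cell $C$, and let $z=\exp(2\pi i\alpha)$. Since $C$ has diameter less than $1/4$, $u$ is not orthogonal to $\exp(2\pi iy)$, which is an eigenfunction of $T$ with eigenvalue $z$. By the mean ergodic theorem,

$$\lim_{n\to\infty}n^{-1}\sum_{j<n}z^{-j}\langle u\circ T^j,u\rangle>0 .$$

But $\langle u\circ T^j,u\rangle=\|u\|_2^2\,P^j(C,C)$. The eigenvalues of modulus one of a finite stochastic matrix are roots of unity, so $z$ is not among them. Summing the geometric series in $z^{-1}P$ shows that the limit is zero. This contradiction gives $b^*>m$, and Theorem 3.1 gives $b^*=m+1$. ∎

**4. Stochastic models with a deterministic component.** We now allow decisions and noise. Let $S=Z\times X$ be a product of compact metric spaces, with the maximum metric, and let $T$ be a Borel map of $Z$. Suppose that action $a$ in state $s=(z,x)$ leads to $(Tz,x')$, where $x'$ has law $q_0(\cdot\mid s,a)$. Thus $z$ is an environment that the decision maker does not control. Write $\lambda=\lambda(T)$.

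THEOREM 4.1. (a) *For every $q_0$, $\kappa\ge1-1/\lambda$. If $\lambda>1$, then also $\kappa\ge1/2$.*

(b) *If $q_0(\cdot\mid s,a)$ is continuous in $s$ in total variation, then*

$$\lambda\le(1-\kappa)^{-1}\le\lfloor\lambda\rfloor+1,$$

*and $\kappa=1/2$ whenever $1<\lambda<2$.*

PROOF. (a) Consider a smaller model of mesh at most $\epsilon$. Fix an action $a$ and put $\sigma=1-K_q/2$. Say that a cell *lies over* $z$ if it meets $\{z\}\times X$. If $C$ lies over $z$, then by (2.1) the vector $\tilde q(\cdot\mid C,a)$ gives mass at least $\sigma$ to the cells lying over $Tz$.

Run the smaller model under action $a$ from a uniformly chosen cell. For each $z$, the event that its cell at time $j$ lies over $T^jz$ for all $j<n$ has probability at least $\sigma^{n-1}/|\mathcal P|$. The events for $z$ and $z'$ are disjoint if $\rho(T^jz,T^jz')>\epsilon$ for some $j<n$. Taking a maximal set of points that are pairwise separated in this sense gives

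$$R(n,2\epsilon)\,\sigma^{n-1}\le|\mathcal P| .$$

It follows that $\kappa\ge1-1/\lambda$.

Now suppose that $\sigma>1/2$. If a cell lies over both $z$ and $z'$, then some cell lies over both $Tz$ and $Tz'$, because two sets of mass greater than $1/2$ intersect. By induction, $\rho(T^jz,T^jz')\le\epsilon$ for all $j$. Hence $R(n,\epsilon)\le|\mathcal P|$ for all $n$. If $\kappa<1/2$, such a model exists for every $\epsilon$, and so $\lambda=1$.

(b) We may assume $\lambda<\infty$. Take the product of a fine partition of $Z$ from Theorem 3.1 with a fine partition of $X$. Select a state $s_C$ in each product cell $C$. Let $\tilde q(\cdot\mid C,a)$ choose the next $Z$-cell uniformly among the successors, and choose the next $X$-cell independently according to $q_0(\cdot\mid s_C,a)$.

Then $K_q/2$ exceeds $1-(\lfloor\lambda\rfloor+1)^{-1}$ by at most the largest total variation distance between $q_0(\cdot\mid s,a)$ and $q_0(\cdot\mid s_C,a)$ with $s\in C$. By uniform continuity, this distance tends to zero with the mesh. Combine this with (a). ∎

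REMARK. Independent noise can lower $\kappa$, so the formula of Theorem 3.1 does not carry over unchanged. Let $Z=\{0,1\}\times\mathbb Z_5^{\mathbb N}$. Let $T$ send $(0,\omega)$ to $(1,\omega)$, and send $(1,\omega)$ to $(0,\omega')$, where $\omega'$ is $\omega$ with its first letter removed. Then $\lambda=\sqrt5$, so $T$ alone has $\kappa=2/3$.

Adjoin a sequence $x$ of fair bits, drawn afresh at each step. Let a cell record the phase, $\omega_1,\dots,\omega_n$ and $x_1,\dots,x_n$. In phase 1 let it also record $\omega_{n+1}+x_{n+1}\pmod 5$. From phase 0, the true law of this extra symbol is uniform on two of the five values. Guessing uniformly among all five gives overlap $2/5$ in (2.1). From phase 1, there are two candidates for $\omega_{n+1}$, giving overlap $1/2$. Hence $\kappa\le3/5$ for the enlarged model.

**5. Deterministic models with two actions.** If every $T_a$ is an isometry, no sequence of actions changes the distance between two states, and each action alone has $b^*\le2$. Nevertheless, there may be no good partition for two actions together.

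THEOREM 5.1. (a) *There is an absolute constant $\beta>0$ with the following property. For each $n\ge1$, there are two isometries of a finite disjoint union of copies of $SO(3)^n$, a manifold of dimension $3n$, for which $b^*\ge\exp(\beta n)$.*

(b) *Any finite family of isometries of a compact $k$-dimensional Riemannian manifold without boundary has $b^*\le5^k$.*

COROLLARY. *There are two isometries of a compact metric space for which $\kappa=1$. For this model, $K_q\to2$ along every sequence of smaller models whose mesh tends to zero.*

With any continuous reward, these models satisfy the hypotheses of Whitt's Theorem 5.2.

Let $G=SO(3)$, with Haar probability measure. The distance between $g$ and $g'$ is the angle of the rotation $g^{-1}g'$, which is invariant under left and right translations. For a finite set $Y$, let $S=Y\times G^n$, and let $\mu$ be the product of uniform and Haar measures. Give each copy of $G^n$ the Riemannian product metric, and put distinct copies at distance $\pi\sqrt n$. We use maps of the form

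$$T_a(y,x)=(\sigma_a(y),\ g_a(y)x),\qquad a=1,2,\tag{5.1}$$

where $\sigma_a$ permutes $Y$ and $g_a(y)\in G^n$. They are isometries that preserve $\mu$. In this section $\|\cdot\|$ is an $L^2$ norm, and logarithms are natural.

LEMMA 5.1. *There is an absolute constant $C_0$ such that, for each $n$, some set $Y$ and maps* (5.1) *satisfy*

$$\Big\|f-\int f\,d\mu\Big\|^2\le C_0\sum_{a=1}^2\|f\circ T_a-f\|^2,\qquad f\in L^2(\mu).$$

PROOF. We combine two published results, in the manner of the graph products of Reingold, Vadhan and Wigderson (2002).

(i) Let $\Gamma$ consist of the six rotations through $\pm\arccos(-3/5)$ about the coordinate axes. Averaging over $\Gamma$ has norm at most $\sqrt5/3$ on the mean-zero functions in $L^2$ of the sphere (Lubotzky, Phillips and Sarnak 1986).

(ii) There is an absolute constant $C$ such that, for every $m$, four permutations $\pi_1,\dots,\pi_4$ of $\mathbb Z_m^2$ satisfy $\|u-\bar u\|^2\le C\sum_j\|u\circ\pi_j-u\|^2$ for every function $u$, where $\bar u$ is its mean. This is the Margulis–Gabber–Galil expander; see Theorem 8.2 of Hoory, Linial and Wigderson (2006).

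Every irreducible representation of $G$ occurs on the sphere, so (i) also holds for left translations on $G$. By taking tensor powers, it holds for the average over $\Gamma^n$ on $G^n$. Hence

$$6^{-n}\sum_{g\in\Gamma^n}\|u(g\,\cdot)-u\|^2\ge2(1-\sqrt5/3)\,\|u-\bar u\|^2,\qquad u\in L^2(G^n).\tag{5.2}$$

Let $W=\mathbb Z_m^2$ with $m=6^n$. Assign an element $g(w)\in\Gamma^n$ to each $w\in W$, using all elements equally often. On $W\times G^n$, define $U_0(w,x)=(w,g(w)x)$ and $U_j(w,x)=(\pi_jw,x)$ for $1\le j\le4$. Put $Y=\mathbb Z_5\times W$ and

$$T_1(j,w,x)=(j+1,w,x),\qquad T_2(j,w,x)=(j,U_j(w,x)).$$

Let $\Delta=\max_a\|f\circ T_a-f\|$. Let $f_1$ be the average of $f$ over $j$, and $f_2$ its average over $j$ and $w$. Using $T_1$, we get $\|f-f_1\|\le2\Delta$. Hence $\|f_1\circ T_2-f_1\|\le5\Delta$, so $\|f_1\circ U_j-f_1\|\le5\sqrt5\,\Delta$ for each $j$.

Applying (ii) for each fixed $x$ gives $\|f_1-f_2\|=O(\Delta)$. Therefore $\|f_2\circ U_0-f_2\|=O(\Delta)$, and (5.2) gives $\|f_2-\int f\,d\mu\|=O(\Delta)$. All the implied constants are absolute. ∎

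The next lemma says that a density with small support looks appreciably different when viewed from different points drawn from it. It is related to the strict form of Young's inequality in Fournier (1977).

LEMMA 5.2. *Let $\nu$ be a probability density on $G$ that vanishes outside a set of diameter at most 1. Put $\phi_x(u)=\nu(xu)^{1/2}$. Then, for every $\psi\in L^2(G)$,*

$$\int\|\phi_x-\psi\|^2\,\nu(x)\,dx\ge1/800 .$$

PROOF. Let $\phi=\nu^{1/2}$ and $|g|=\|\phi_g-\phi\|$. Invariance of Haar measure gives $\|\phi_{x'}-\phi_x\|=|x'x^{-1}|$. Thus $|g^{-1}|=|g|$ and $|gg'|\le|g|+|g'|$. The function $|\cdot|$ is continuous, vanishes at the identity, and equals $\sqrt2$ at rotations of angle greater than 1. Since $G$ is connected, some $g$ has $|g|=3/10$.

Suppose that the conclusion fails. If $x$ and $x'$ are independent with density $\nu$, then $E|x'x^{-1}|^2$ is twice the variance of $\phi_x$, so it is less than $1/400$. By Markov's inequality, there is an $x$ for which the set $B=\{x':|x'x^{-1}|\le1/10\}$ has $\nu$-probability at least $3/4$.

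The sets $B$ and $gB$ are disjoint, since otherwise $|g|\le2/10$. Restricting the norm of $\phi-\phi_g$ to $B$ gives

$$\frac3{10}=|g|\ge\Big(\int_B\nu\Big)^{1/2}-\Big(\int_{gB}\nu\Big)^{1/2}\ge\frac{\sqrt3-1}2,$$

which is false. ∎

PROOF OF THEOREM 5.1. (a) We combine the chain rule for information with Hellinger distance, as in the direct-sum arguments of Bar-Yossef, Jayram, Kumar and Sivakumar (2004).

Use the maps of Lemma 5.1, and let $\mathcal P$ have mesh at most 1. Let $s=(y,x_1,\dots,x_n)$ have law $\mu$, and put $\xi=\mathcal P(s)$ and $\xi_a=\mathcal P(T_as)$. Since $T_a$ preserves $\mu$, we have $H(\xi_a)=H(\xi)$. Therefore

$$H(\xi\mid\xi_a)=H(\xi_a\mid\xi)\le\log b(\mathcal P).\tag{5.3}$$

Let $\mathcal F_i$ be the $\sigma$-field generated by $y,x_1,\dots,x_{i-1}$. Let $\nu_i^s$ be the conditional density of $x_i$ given $\mathcal F_i$ and $\xi$, evaluated at the outcome $s$. Explicitly, $\nu_i^s(u)$ is proportional to the Haar measure of

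$$\{w\in G^{n-i}:(y,x_1,\dots,x_{i-1},u,w)\in\mathcal P(s)\}.$$

The normalizing constant is positive for almost every $s$. This density vanishes outside the $i$th projection of $\mathcal P(s)$, which has diameter at most 1. Define $\Phi_i(s)\in L^2(G)$ by

$$\Phi_i(s)(u)=\nu_i^s(x_iu)^{1/2}.$$

Apply Lemma 5.2 conditionally on $\mathcal F_i$ and $\xi$, with $\psi=E\Phi_i$. Apply Lemma 5.1 to $s\mapsto\Phi_i(s)(u)$ and integrate over $u$. Together these give

$$\frac1{800}\le E\|\Phi_i-E\Phi_i\|^2\le C_0\sum_{a=1}^2E\|\Phi_i\circ T_a-\Phi_i\|^2.\tag{5.4}$$

Fix $a$. Let $\nu_{i,a}^s$ be the conditional density of $x_i$ given $(\mathcal F_i,\xi_a)$, and let $\bar\nu_{i,a}^s$ be its conditional density given $(\mathcal F_i,\xi,\xi_a)$. By (5.1), $T_a^{-1}\mathcal F_i=\mathcal F_i$. The $i$th group coordinate of $T_as$ is $gx_i$, where $g\in G$ depends only on $y$.

Since $T_a$ preserves $\mu$, the function $\nu_i^{T_as}$ is the conditional density of $gx_i$ given $(\mathcal F_i,\xi_a)$. Thus $\nu_i^{T_as}(gu)=\nu_{i,a}^s(u)$ almost everywhere, and $\Phi_i(T_as)(u)=\nu_{i,a}^s(x_iu)^{1/2}$. By invariance of Haar measure,

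$$\|\Phi_i(T_as)-\Phi_i(s)\|=\big\|(\nu_{i,a}^s)^{1/2}-(\nu_i^s)^{1/2}\big\| .$$

Any two probability densities satisfy $\|\sqrt\nu-\sqrt{\nu'}\|^2\le\int\nu\log(\nu/\nu')$. Compare both densities on the right with $\bar\nu_{i,a}^s$ and take expectations. Writing $I$ for conditional mutual information, we obtain

$$E\|\Phi_i\circ T_a-\Phi_i\|^2\le2I(x_i;\xi_a\mid\mathcal F_i,\xi)+2I(x_i;\xi\mid\mathcal F_i,\xi_a).$$

By the chain rule, the sum of the right side over $i$ is at most $2H(\xi_a\mid\xi)+2H(\xi\mid\xi_a)$. Summing (5.4) over $i$ and using (5.3) now gives

$$\frac n{800}\le4C_0\sum_{a=1}^2H(\xi_a\mid\xi)\le8C_0\log b(\mathcal P).\tag{5.5}$$

This proves (a) with $\beta=1/(6400C_0)$.

(b) Choose a maximal $\epsilon$-separated set of centers. Assign each state to a nearest center, breaking ties in a fixed order. Each cell, and hence each image of a cell, lies in a ball of radius $\epsilon$. The balls of radius $\epsilon/2$ about the centers of its $a$-successors are disjoint and lie in one ball of radius $5\epsilon/2$. As $\epsilon\to0$, the ratio of the volumes of balls with these two radii tends uniformly to $5^k$. The integer $b(\mathcal P)$ is therefore at most $5^k$ for small $\epsilon$. ∎

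PROOF OF THE COROLLARY. Rescale the $n$th space $S_n$ in (a) to have diameter at most $2^{-n}$. Form the disjoint union of these spaces and one further point $S_\infty$. For $n<n'\le\infty$, put points of $S_n$ and $S_{n'}$ at distance $2^{-n}$. This is a compact metric space.

Let the two maps act on each $S_n$ as before and fix $S_\infty$. They are isometries. Restricting a partition to the invariant set $S_n$ does not increase its branching number. Hence $b^*\ge\exp(\beta n)$ for every $n$, and Lemma 2.2 gives $\kappa=1$. ∎

**6. Extensions.** (1) Since §3 does not use continuity, it applies to the evaluation of any fixed Borel policy $\delta$ in a deterministic model. The relevant entropy is that of the map $s\mapsto T_{\delta(s)}s$.

(2) The obstruction in §5 is not caused by a few exceptional cells. By (5.5), for at least one action the conditional entropy of the next cell given the present cell is at least $\beta n$ when the state has law $\mu$.

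(3) Whitt also allows infinite action spaces, partitioned differently in different states. In that wider setting, control can cancel entropy. For the motion $s\mapsto3s+a$, with $s$ and $a$ on the circle, take arcs as cells and group the actions at $s$ by the cell to which they lead. Then $K_q=0$, although each constant action has $\lambda=3$.

(4) Several questions remain open. We have no general criterion that decides between the two values of $b^*$ when $\lambda$ is an integer. We have not found the exact value of $\kappa$ in Theorem 4.1(b) for all $\lambda$. The construction in §3 gives no useful bound on the number of cells. Finally, the proof in §5 relies on a spectral gap for noncommuting rotations, and we do not know whether finitely many commuting isometries always have $b^*\le2$.

## References

[1] Adler, R. L., Coppersmith, D. and Hassner, M. (1983). Algorithms for Sliding Block Codes. *IEEE Trans. Inform. Theory* **29** 5–22.

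[2] Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An Information Statistics Approach to Data Stream and Communication Complexity. *J. Comput. System Sci.* **68** 702–732.

[3] Bowen, R. (1971). Entropy for Group Endomorphisms and Homogeneous Spaces. *Trans. Amer. Math. Soc.* **153** 401–414.

[4] Călinescu, G., Karloff, H. and Rabani, Y. (2005). Approximation Algorithms for the 0-Extension Problem. *SIAM J. Comput.* **34** 358–372.

[5] Dean, T., Givan, R. and Leach, S. (1997). Model Reduction Techniques for Computing Approximately Optimal Solutions for Markov Decision Processes. *Proc. 13th Conference on Uncertainty in Artificial Intelligence.* arXiv:1302.1533.

[6] Downarowicz, T. and Huczek, D. (2013). Zero-Dimensional Principal Extensions. *Acta Appl. Math.* **126** 117–129.

[7] Fournier, J. J. F. (1977). Sharpness in Young's Inequality for Convolution. *Pacific J. Math.* **72** 383–397.

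[8] Froyland, G., Junge, O. and Ochs, G. (2001). Rigorous Computation of Topological Entropy with Respect to a Finite Partition. *Physica D* **154** 68–84.

[9] Hoory, S., Linial, N. and Wigderson, A. (2006). Expander Graphs and Their Applications. *Bull. Amer. Math. Soc.* **43** 439–561.

[10] Kiefer, S. and Tang, Q. (2021). Approximate Bisimulation Minimisation. arXiv:2110.00326.

[11] Krieger, W. (1982). On the Subsystems of Topological Markov Chains. *Ergodic Theory Dynam. Systems* **2** 195–202.

[12] Lind, D. and Marcus, B. (1995). *An Introduction to Symbolic Dynamics and Coding.* Cambridge University Press.

[13] Lubotzky, A., Phillips, R. and Sarnak, P. (1986). Hecke Operators and Distributing Points on the Sphere I. *Comm. Pure Appl. Math.* **39** S149–S186.

[14] Marcus, B. (1979). Factors and Extensions of Full Shifts. *Monatsh. Math.* **88** 239–247.

[15] Michel, F. and Siegle, M. (2024). Formal Error Bounds for the State Space Reduction of Markov Chains. arXiv:2403.07618.

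[16] Reingold, O., Vadhan, S. and Wigderson, A. (2002). Entropy Waves, the Zig-Zag Graph Product, and New Constant-Degree Expanders. *Ann. of Math.* **155** 157–187.

[17] Savkin, A. V. (2006). Analysis and Synthesis of Networked Control Systems: Topological Entropy, Observability, Robustness and Optimal Control. *Automatica* **42** 51–62.

[18] Whitt, W. (1978). Approximations of Dynamic Programs, I. *Math. Oper. Res.* **3** 231–243.
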